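# Price discovery in non-bossy robust double auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a robust double auction mechanism, one that is dominant strategy incentive compatible, ex-post individually rational and ex-post budget balancing, can find the market-clearing price when it must also be non-bossy, use a common price and give the worst type a zero payoff. Yoon (2021) has shown that the price is then fixed by the set of traders. We consider $n$ sellers and $n$ buyers whose independent valuations come from two unknown distributions on $[0,1]$, with densities between known positive bounds. We first prove that the response of the price to demand is limited by the square root of the number of rationed buyers. We then construct a tournament among prices that makes the set of traders reveal the clearing price. Our main result is that the least worst-case expected loss of gains from trade, over public lotteries of such mechanisms, is of order $n^{2/3}$ up to one logarithmic factor. Deterministic mechanisms attain the same exponent for almost every competitive equilibrium, and the exponent $3/4$ uniformly.

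Keywords: double auction, posted price, non-bossiness, price discovery, rate of convergence

JEL Classification: C72; D47; D82

## 1 Introduction

A market designer runs a double auction because she does not know where supply meets demand. The bids are supposed to tell her. Strong incentive requirements limit what she may do with them, and in bilateral trade the limit is absolute: Hagerty and Rogerson (1987) have shown that dominant strategies, voluntary participation and an exactly balanced budget leave only prices posted in advance.

Yoon (2021) extends this conclusion to many players. If such a *robust* mechanism uses a common price, gives the worst type a zero payoff and is non-bossy, then it is a *generalized posted price mechanism*: one constant price is attached to each possible set of traders. This seems to rule out price discovery. The set of traders does depend on the bids, however, and Yoon leaves its selection open. The purpose of this paper is to determine how much of the clearing price can be learned through this channel, and at what cost.

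We work with $n$ sellers and $n$ buyers. Their valuations are independent and come from two unknown distributions whose densities lie between known positive bounds. The expected efficient gains from trade are then of order $n$. Section 2 proves that, in every mechanism of Yoon's class, the probability that the price exceeds a given level can grow with demand no faster than the square root of the expected number of rationed buyers. Locating the price within $\Delta$ therefore requires rationing about $\Delta^{-2}$ players, while missing it by $\Delta$ costs about $n\Delta$. It follows that the worst-case expected loss is at least of order $n^{2/3}$. Section 3 introduces the price tournament mechanism, which belongs to the class. With one parameter drawn publicly before bidding, it loses $O(n^{2/3}\ln n)$ in every environment. We also give guarantees that use no randomization. Section 4 concludes.

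Worst-case rates of convergence to efficiency are a standard way to compare double auctions; see Rustichini *et al.* (1994) and Satterthwaite and Williams (2002). Under dominant strategies, McAfee's (1992) mechanism forgoes at most one trade but may run a surplus. Segal-Halevi *et al.* (2016) forgo at most one trade with a single price and an exactly balanced budget. Their mechanism is bossy, since a player who does not trade sets the price. Our lower bound thus shows that non-bossiness raises the loss from a constant to order $n^{2/3}$. Mechanisms that estimate prices from other players' bids, such as those of Baliga and Vohra (2003), Segal-Halevi *et al.* (2018) and Loertscher and Mezzetti (2021), also let non-traders move prices.

The closest work besides Yoon's is Paes Leme *et al.* (2023). They characterize incentive compatible, individually rational and non-bossy single-parameter mechanisms as decision lists with exceptions, and show that these can do more than sequential posted prices. Barberà and Jackson (1995) and Miyagawa (2001) obtain fixed-price characterizations in other exchange settings. To our knowledge, neither asymptotic efficiency nor a rate of convergence has been established for Yoon's class with unknown distributions.

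Our main inequality is a bound on the width of a threshold, and its proof starts from the formula of Margulis (1974) and Russo (1981). It resembles the square-root bound of O'Donnell and Servedio (2007) for monotone decision trees. Our events need not be monotone, however, and no decision tree is available. The randomly shifted dyadic grid in Section 3 is a device familiar from Arora (1998).

## 2 The limit on price discovery

There are $n$ sellers, each with one unit of a good, and $n$ buyers, each of whom wants one unit. Seller $i$'s valuation is $s_i\in[0,1]$, buyer $j$'s is $b_j\in[0,1]$, and $v=(s,b)$. Payoffs are quasilinear. A mechanism is a deterministic, Borel measurable rule that specifies a set $S(v)$ of trading sellers, a set $B(v)$ of trading buyers, and transfers. It is *robust* if truthful reporting is a dominant strategy, truthful payoffs are nonnegative, transfers sum to zero, and $|S(v)|=|B(v)|$ at every $v$. We impose Yoon's three assumptions.

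**Assumption 1.** (Common price) At each $v$, the trading sellers receive equal amounts and the trading buyers pay equal amounts.

**Assumption 2.** (Zero payoff for the worst type) A seller with valuation $1$ and a buyer with valuation $0$ always get payoff zero.

**Assumption 3.** (Non-bossiness) A change in one player's report that affects neither her own allocation nor her own transfer affects nobody's transfer.

Call a robust mechanism *admissible* if it satisfies Assumptions 1–3. We use the following facts from the proof of Proposition 1 in Yoon (2021). Each player $k$ has a threshold $z_k(v_{-k})\in[0,1]$. A buyer trades when her valuation is above it and does not when her valuation is below it, and the reverse holds for a seller. Non-traders have no transfers. All traders pay or receive one price $\pi(v)$, which equals the threshold of each of them.

We set $\pi(v)=0$ when nobody trades, and call $(S(v),B(v),\pi(v))$ the *outcome*. A seller *accepts* a price $t$ if $s_i<t$, and a buyer accepts it if $b_j>t$.

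**Example 1.** Let $n=2$. If seller 1 and buyer 1 both accept $1/3$, they trade at $1/3$, and the second pair also trades at $1/3$ if both accept it. Otherwise the first pair does not trade, and the second pair trades at $2/3$ if both accept it. This mechanism is admissible, and the first pair's bids move the price. The cost is that this pair must be rationed at $2/3$. If it were not, seller 1 with $s_1=0.2$ would report $0.5$ when $b_1=0.9$.

Fix $\lambda>1$, known to the designer. An *environment* is a pair $(F,G)$ of distributions on $[0,1]$ with densities in $[1/\lambda,\lambda]$. Valuations are independent, the sellers' drawn from $F$ and the buyers' from $G$. Let $\bar G=1-G$ and $Q(t)=\min\{F(t),\bar G(t)\}$. The *competitive equilibrium* $(\pi^*,q^*)$ is defined by $F(\pi^*)=\bar G(\pi^*)=q^*$. The density bounds give
$$q^*-\lambda|t-\pi^*|\le Q(t)\le q^*-|t-\pi^*|/\lambda. \tag{1}$$

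Let $\Gamma=\sum_{j\in B(v)}b_j-\sum_{i\in S(v)}s_i$ be the gains from trade, and let $\Gamma^*$ be their maximum over all allocations. The *loss* of a mechanism in an environment is $\Lambda=E[\Gamma^*-\Gamma]$. Pairing seller $i$ with buyer $i$ shows that $E\Gamma^*\ge n/(6\lambda^2)$.

We record two standard bounds. First, for every price $t$,
$$\Gamma=\sum_{j\in B(v)}(b_j-t)+\sum_{i\in S(v)}(t-s_i)\quad\text{and}\quad \Gamma^*\le\bar\Gamma_t:=\sum_j(b_j-t)^++\sum_i(t-s_i)^+. \tag{2}$$
Second, let $A_s(t)$ and $A_b(t)$ be the numbers of sellers and buyers who accept $t$, and let
$$d=\sup_t|A_s(t)-nF(t)|+\sup_t|A_b(t)-n\bar G(t)|.$$
An empirical distribution function based on $n$ draws deviates somewhere by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ (Massart, 1990). Hence $Ed\le3\sqrt n$.

We begin with a consequence of non-bossiness. Its second part is a version of the finding of Yoon (2021) and Paes Leme *et al.* (2023) that the allocation determines the payments.

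**Lemma 1.** *Fix an admissible mechanism and strictly positive valuations for the sellers.*

*(i) If a change in a buyer's valuation does not affect whether she trades, it does not affect the outcome.*

*(ii) The price takes finitely many values as the buyers' valuations vary.*

Proof: In (i) the buyer's payment is unchanged, so all transfers are unchanged by Assumption 3. Any trade has a positive price by the sellers' individual rationality, so the transfers determine the outcome. For (ii), raise the trading buyers' valuations to $1$ and lower the others' to $0$, one at a time. By (i) the outcome does not change, so it is determined by $B(v)$. *Q.E.D.*

The next lemma is the core of the lower bound. Let $J$ be a finite set, and let $\mu_\theta(X)=\theta^{|X|}(1-\theta)^{|J|-|X|}$ for $X\subseteq J$. We write $X+k$ and $X-j$ for adding and deleting one element. Condition (a) below is the outcast property of choice theory (Aizerman and Malishevski, 1981).

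**Lemma 2.** *Let $W(X)\subseteq X$ be given for every $X\subseteq J$, and let $\mathcal L$ be a family of subsets of $J$. Suppose that*

*(a) $W(X-j)=W(X)$ whenever $j\in X\setminus W(X)$;*

*(b) if $Z\subseteq W(X)$ and $X\setminus Z\in\mathcal L$, then $X\in\mathcal L$.*

*Then, for $0<\theta<1$,*
$$-\theta(1-\theta)\frac{d}{d\theta}\mu_\theta(\mathcal L)\le\Big(3\sum_{X\in\mathcal L}\mu_\theta(X)\big(|X\setminus W(X)|+1\big)\Big)^{1/2}.$$

Proof: Differentiating one coordinate at a time shows that the left side equals
$$\theta\sum_X\mu_\theta(X)\sum_{k\notin X}\big[1_{\mathcal L}(X)-1_{\mathcal L}(X+k)\big]. \tag{3}$$
We group the sets $X$ by the value of $W(X)$ and bound the contribution of each group.

*Step 1: one group.* Fix $A$ in the range of $W$. Let $\nu=|J\setminus A|$ and
$$\mathcal D=\{Y\subseteq J\setminus A: W(A\cup Y)=A\}.$$
By (a), $\mathcal D$ is closed under taking subsets. Put $w(Y)=\mu_\theta(A\cup Y)$ and $\langle f,g\rangle=\sum_{Y\in\mathcal D}w(Y)f(Y)g(Y)$. Note that
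$$\theta w(Y-j)=(1-\theta)w(Y)\quad\text{for } j\in Y. \tag{4}$$

Let $\mathcal O$ be the set of pairs $(Y,k)$ with $Y\in\mathcal D$, $k\notin A\cup Y$ and $Y+k\notin\mathcal D$. For such a pair, (a) implies $k\in W(A\cup Y+k)$. Define
$$I(Y,k)=\{U: Y\setminus W(A\cup Y+k)\subseteq U\subseteq Y\}.$$
For a function $f$ on $\mathcal D$, let
$$D(f)=\theta\sum_{Y\in\mathcal D}w(Y)\sum_{k\notin Y,\ Y+k\in\mathcal D}[f(Y)-f(Y+k)].$$
By (4), this has the two further expressions
$$D(f)=(1-\theta)\sum_{Y\in\mathcal D}w(Y)\sum_{j\in Y}[f(Y-j)-f(Y)], \tag{5}$$
$$D(f)=\sum_{Y\in\mathcal D}w(Y)(\theta\nu-|Y|)f(Y)-\theta\sum_{(Y,k)\in\mathcal O}w(Y)f(Y). \tag{6}$$
Finally, define
$$\Phi(f)=\sum_{Y\in\mathcal D}w(Y)(\theta\nu-|Y|)f(Y)-\theta\sum_{(Y,k)\in\mathcal O}w(Y)\max_{I(Y,k)}f.$$

Let $f_A(Y)=1_{\mathcal L}(A\cup Y)$. If $U\in I(Y,k)$, then $A\cup U$ is obtained from $A\cup Y+k$ by deleting elements of $W(A\cup Y+k)$. So (b) gives $1_{\mathcal L}(A\cup Y+k)\ge\max_{I(Y,k)}f_A$. By (6), the group's contribution to (3) is therefore at most $\Phi(f_A)$.

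Let $g$ maximize $\Psi(g)=\Phi(g)-\frac12\langle g,g\rangle$ over nonnegative functions on $\mathcal D$. A maximizer exists since $\Psi$ is continuous and tends to $-\infty$ at infinity. We have $\Phi(g+\epsilon f_A)\ge\Phi(g)+\epsilon\Phi(f_A)$ for $\epsilon>0$, so the optimality of $g$ gives
$$\Phi(f_A)\le\langle f_A,g\rangle. \tag{7}$$

*Step 2: $g(Y-j)\le g(Y)+1$ whenever $j\in Y\in\mathcal D$.* Suppose that the largest of the differences $g(Y-j)-g(Y)$ is $\kappa>1$. Fix a $j$ for which it is attained, and let
$$\mathcal E=\{Y\in\mathcal D: j\in Y,\ g(Y-j)-g(Y)=\kappa\}.$$
For each $Y\in\mathcal E$, raise $g(Y)$ by $(1-\theta)\epsilon$ and lower $g(Y-j)$ by $\theta\epsilon$. For small $\epsilon>0$ the function stays nonnegative. By (4), the linear and quadratic terms of $\Psi$ together increase by
$$\epsilon(1-\theta)(\kappa-1)\sum_{Y\in\mathcal E}w(Y)+O(\epsilon^2).$$
To reach a contradiction, it suffices to show that the weighted sum of the maxima in $\Phi$ does not increase.

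For small $\epsilon$, the maximum over $I(Y,k)$ increases only if some maximizer $U$ of $g$ on $I(Y,k)$ lies in $\mathcal E$, and then it increases by $(1-\theta)\epsilon$. In that case $U-j\notin I(Y,k)$, because $g(U-j)>g(U)$. Hence $j\in Y\setminus W(A\cup Y+k)$. By (a), deleting $j$ from $A\cup Y+k$ does not change $W$. Thus $(Y-j,k)\in\mathcal O$ and
$$I(Y-j,k)=\{U'-j:U'\in I(Y,k)\}.$$
For every $U'\in I(Y,k)$ we have $g(U'-j)\le g(U')+\kappa\le g(U)+\kappa$, with equality throughout at $U'=U$. So every maximizer of $g$ on $I(Y-j,k)$ has the form $U'-j$ with $U'\in\mathcal E$, and that maximum falls by $\theta\epsilon$. By (4), the fall at $(Y-j,k)$ exactly offsets the rise at $(Y,k)$. The map $(Y,k)\mapsto(Y-j,k)$ is injective, so the sum does not increase.

*Step 3: the size of $g$.* Let $f(Y)=g(Y)/(|Y|+1)$. If $U$ maximizes $g$ on $I(Y,k)$, then $g(U)\ge g(Y)$ and $|U|\le|Y|$, so $f(U)\ge f(Y)$. For small $\epsilon>0$, therefore,
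$$\max_{I(Y,k)}(g-\epsilon f)\le\max_{I(Y,k)}g-\epsilon f(Y).$$
With (6), this yields $\Phi(g-\epsilon f)\ge\Phi(g)-\epsilon D(f)$. Since $g-\epsilon f\ge0$, the optimality of $g$ gives $\langle f,g\rangle\le D(f)$.

By Step 2, the inner sum in (5) is at most $g(Y)+1-|Y|f(Y)=1+f(Y)$. Also $f\le(fg+1)/2$, because $g\le(g^2+1)/2$. Hence $\langle f,g\rangle\le\frac32\sum_Yw(Y)+\frac12\langle f,g\rangle$, that is,
$$\sum_{Y\in\mathcal D}w(Y)\frac{g(Y)^2}{|Y|+1}\le3\sum_{Y\in\mathcal D}w(Y). \tag{8}$$

*Step 4: summing the groups.* For each $X$, let $\tilde g(X)$ be the value at $X\setminus W(X)$ of the function $g$ constructed for $A=W(X)$. By (7), the sum (3) is at most $\sum_{X\in\mathcal L}\mu_\theta(X)\tilde g(X)$. By (8),
$$\sum_X\mu_\theta(X)\frac{\tilde g(X)^2}{|X\setminus W(X)|+1}\le3.$$
The Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

We now apply the lemma to the price.

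**Proposition 1.** *Fix an admissible mechanism, a level $c\in(0,1)$, a set $J$ of buyers, strictly positive valuations for the sellers, and any valuations for the buyers outside $J$. Let the buyers $j\in J$ independently have valuation $h_j>c$ with probability $\theta\in(0,1)$ and valuation $l_j\le c$ otherwise. Let $R_J$ be the number of buyers in $J$ who have their high valuation and do not trade. Then*
$$\theta(1-\theta)\frac{d}{d\theta}P_\theta(\pi>c)\le\sqrt{3\,(E_\theta R_J+1)}.$$

*Remark:* Suppose that a designer excludes $N$ buyers and sets the price from their bids. The derivative is then at most of order $\sqrt N$, as for any statistic of $N$ observations. The proposition says that no admissible mechanism does better, although every buyer may influence the price and the rationed set may depend on all the bids.

Proof: By Lemma 1(ii), choose $c'>c$ below every $h_j$ so that no price lies in $(c,c']$. For $X\subseteq J$, let $v(X)$ be the profile in which the buyers in $X$ have valuations $h_j$ and those in $J\setminus X$ have valuations $l_j$. Let $v'(X)$ be the same profile with the buyers in $X$ at $c'$. Define
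$$W(X)=X\cap B(v'(X)),\qquad \mathcal L=\{X:\pi(v(X))\le c\}.$$
Condition (a) of Lemma 2 holds, since lowering a non-trader's valuation does not change the outcome by Lemma 1(i).

Consider any profile with these sellers at which the price is at most $c$. We make two observations.

1. Lowering a buyer's valuation from $h_j$ to $c'$ does not change the outcome. A trader has threshold at most $c$ and keeps trading, and a non-trader remains one.
2. Raising a buyer's valuation from $l_j$ to $c'$ keeps the price at most $c$. Either the outcome is unchanged, or she starts to trade, at a price at most $c'$ and hence at most $c$.

To verify (b), let $Z\subseteq W(X)$ and $X\setminus Z\in\mathcal L$. Starting from $v(X\setminus Z)$, raise the buyers in $Z$ to $c'$ one at a time, and call the resulting profile $u$. By the second observation, $\pi(u)\le c$. By the first, $u$ has the same outcome as $v'(X)$, so every buyer in $Z$ trades at $u$. Raising these buyers to $h_j$ then leaves the outcome unchanged. Thus $X\in\mathcal L$.

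For $X\in\mathcal L$, the first observation shows that $v(X)$ and $v'(X)$ have the same outcome, so $|X\setminus W(X)|=R_J$. The claim follows from Lemma 2. *Q.E.D.*

One family of environments suffices for the lower bound. Let $\eta=(\lambda-1)/(3\lambda)$, which is less than $1/3$. In *environment $\theta$*, for $\theta\in[1/4,3/4]$, $F$ is uniform and
$$G=(1-\eta)\,\mathrm U[0,1]+\eta(1-\theta)\,\mathrm U[0,\tfrac14]+\eta\theta\,\mathrm U[\tfrac34,1],$$
where $\mathrm U$ denotes a uniform distribution. The density of $G$ lies in $[1-\eta,1+3\eta]\subseteq[1/\lambda,\lambda]$. We have $\bar G(3/4)\ge1/4$, and the equilibrium price is
$$\pi^*(\theta)=\frac12+\frac{\eta(\theta-1/2)}{2-\eta}\in\Big[\frac38,\frac58\Big].$$
Call a seller *strong* if $s_i<1/4$, and a buyer strong if $b_j>3/4$. Let $R$ be the number of strong players who do not trade.

**Lemma 3.** *For every admissible mechanism, in environment $\theta$,*

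*(i) $\Lambda\ge\frac18ER-\sqrt n$;*

*(ii) $ER\ge\frac n4E|\pi-\pi^*|-6\sqrt n$.*

Proof: (i) A strong player's valuation is at least $1/8$ away from $\pi^*$, so (2) gives $\bar\Gamma_{\pi^*}-\Gamma\ge R/8$. Matching as many as possible of the players who accept $\pi^*$ shows that
$$\bar\Gamma_{\pi^*}-\Gamma^*\le|A_b(\pi^*)-A_s(\pi^*)|.$$
The difference $A_b(\pi^*)-A_s(\pi^*)$ has mean zero and variance at most $n$. This proves (i).

(ii) Let $\psi(t)=\min\{1,\bar G(3/4)/\bar G(t)\}$, with $\psi(1)=1$. Given $v_{-j}$, buyer $j$ trades with probability $\bar G(z_j)$. She trades and is strong with probability $\bar G(z_j)\psi(z_j)$. Since $\pi=z_j$ when she trades, the expected number of strong buyers who trade is $E[\,|B(v)|\,\psi(\pi)]$.

Individual rationality gives $|B(v)|\le nQ(\pi)+d$. For $t<\pi^*$,
$$Q(t)/\bar G(t)\le1-(\bar G(t)-F(t))\le1-(\pi^*-t).$$
Hence $Q(t)\psi(t)\le\bar G(3/4)[1-(\pi^*-t)^+]$ for all $t$. There are $n\bar G(3/4)$ strong buyers in expectation, so the expected number who do not trade is at least
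$$n\bar G(3/4)\,E(\pi^*-\pi)^+-Ed\ge\tfrac n4E(\pi^*-\pi)^+-3\sqrt n.$$
The same argument, with $F(1/4)=1/4$ in place of $\bar G(3/4)$, gives $\frac n4E(\pi-\pi^*)^+-3\sqrt n$ for the sellers. Adding the two bounds proves (ii). *Q.E.D.*

**Proposition 2.** *There is $c_\lambda>0$ such that, for all sufficiently large $n$, every admissible mechanism has loss at least $c_\lambda n^{2/3}$ on average over the environments $\theta$, with $\theta$ uniform on $[1/4,3/4]$.*

Proof: Let $\rho(\theta)=E_\theta R+6\sqrt n$. Generate the buyers' valuations as follows. Each buyer joins $J$ with probability $\eta$, and otherwise draws a uniform valuation. Each $j\in J$ draws $l_j$ from $\mathrm U[0,\frac14]$ and $h_j$ from $\mathrm U[\frac34,1]$, and then takes $h_j$ with probability $\theta$. Only the last step depends on $\theta$.

Condition on the sellers' valuations and on everything before that step, and apply Proposition 1. Almost surely $R_J\le R$. Since $\theta(1-\theta)\ge3/16$, Jensen's inequality gives
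$$\frac{d}{d\theta}P_\theta(\pi>c)\le10\sqrt{\rho(\theta)}\quad\text{for every } c\in(1/4,3/4). \tag{9}$$

Let $\Delta=n^{-1/3}\le1/4$ and $\theta\in[1/4,1/2]$. Take $c$ midway between $\pi^*(\theta)$ and $\pi^*(\theta+\Delta)$, so that it is at least $\eta\Delta/4$ from each. By Lemma 3(ii) and Markov's inequality,
$$P_\theta(\pi>c)\le\frac{16\rho(\theta)}{\eta n\Delta},\qquad P_{\theta+\Delta}(\pi\le c)\le\frac{16\rho(\theta+\Delta)}{\eta n\Delta}.$$
Together with (9), these give
$$1\le\frac{16\,[\rho(\theta)+\rho(\theta+\Delta)]}{\eta n\Delta}+10\int_\theta^{\theta+\Delta}\sqrt{\rho(x)}\,dx.$$
Put $\alpha=n^{-2/3}\int_{1/4}^{3/4}\rho(x)\,dx$. Integrating over $\theta\in[1/4,1/2]$ and using the Cauchy–Schwarz inequality, we obtain
$$\frac14\le\frac{32\alpha}{\eta}+10\sqrt\alpha.$$
So $\alpha$ is at least a positive constant that depends only on $\lambda$. By Lemma 3(i), the loss in environment $\theta$ is at least $\rho(\theta)/8-2\sqrt n$, which proves the claim. *Q.E.D.*

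## 3 The price tournament mechanism

Proposition 2 does not say that any admissible mechanism approaches efficiency when the environment is unknown. A natural attempt is to give each candidate price its own test market and to adopt the price at which the test volume is largest. As in Example 1, the members of the losing test markets must then be rationed. Testing $1/\delta$ prices to accuracy $\delta$ would ration about $\delta^{-3}$ players.

To ration only about $\delta^{-2}$, we eliminate prices in rounds. Early rounds use small test markets and discard distant prices. The large test markets of a discarded price cannot have affected the result, so their members may trade at the winning price.

*Clearing* a group of players at a price $t$ means the following. The *volume* is the smaller of the numbers of sellers and buyers in the group who accept $t$. That many accepting sellers and accepting buyers, those with the lowest indices, are matched.

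The mechanism has parameters $m\ge1$, positive integers $N_1,\dots,N_m$ with $2^m\sum_rN_r\le n$, and a shift $\xi\in[0,1]$. Let $\delta=2^{-m}$ and $a=1/(2\lambda)$. The candidate prices are $\delta,2\delta,\dots,1$. For each candidate $t$ and each round $r\le m$, designate in advance a *panel* $P(t,r)$ of $N_r$ sellers and $N_r$ buyers. The panels are disjoint.

**Definition.** The *price tournament mechanism* proceeds as follows.

1. Let $\hat q_r(t)$ be the volume of $P(t,r)$ at price $t$, divided by $N_r$. Put $y_r^\pm(t)=\hat q_r(t)\pm at+\xi$.
2. The *score* of $t$ is
$$\sigma(t)=\big(\lfloor2y_1^+(t)\rfloor,\lfloor2y_1^-(t)\rfloor,\ \dots,\ \lfloor2^my_m^+(t)\rfloor,\lfloor2^my_m^-(t)\rfloor,\ t\big).$$
The winner $\hat t$ is the candidate with the lexicographically highest score.
3. Panel $P(t,r)$ is *reserved* if $|t-\hat t|<4\lambda2^{-r}$. All players outside the reserved panels form the *pool*.
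4. The pool and each of the winner's own panels are cleared separately at $\hat t$, and the matched players trade at $\hat t$. Nobody else trades or has a transfer.

The tilts $\pm at$ serve two purposes. By (1), both $Q(t)+at$ and $Q(t)-at$ are maximized at $\pi^*$, so the two entries of a round agree about the best price. Moreover, two prices that tie in both entries must be close. Indeed, $y_r^+(t)-y_r^-(t)=2at$, so
$$\text{if $t$ and $t'$ have the same two round-$r$ entries, then } |t-t'|<2\lambda2^{-r}. \tag{10}$$

**Proposition 3.** *The price tournament mechanism is admissible for every choice of its parameters.*

Proof: The budget and the quantities balance, and there is one price. Fix a player and the reports of the others. We show that one of the following holds.

(A) She never trades, and the outcome does not depend on her report.

(B) There is a price $\tau$ such that she trades, at $\tau$, exactly when she accepts $\tau$, and the outcome depends only on whether she accepts $\tau$.

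This implies incentive compatibility, individual rationality and Assumptions 2 and 3.

Consider first the clearing of a fixed group at a fixed price. If a member is matched when she accepts, then (B) holds within the group. If she is not, then neither the volume nor the matched set depends on her report, and (A) holds. In particular, a member whose acceptance raises the volume is matched. This settles the case of a player in no panel, since she affects no score and is always in the pool.

Now let the player belong to $P(t,r)$. Her report affects only the score $\sigma(t)$, and only through whether she accepts $t$. Acceptance weakly raises that score. Let $t'$ be the highest-scoring candidate other than $t$. There are three cases.

*Case 1: $t'$ wins whatever she reports.* If her panel is reserved, (A) holds. Otherwise she is in a fixed pool cleared at $t'$.

*Case 2: $t$ wins whatever she reports.* Then her panel is cleared at $t$, and she affects nothing outside it.

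*Case 3: $t$ wins exactly when she accepts $t$.* Her acceptance then raises the volume of her panel, so she trades at $t$ when she accepts. We claim that her panel is reserved when $t'$ wins. Otherwise $|t-t'|\ge4\lambda2^{-r}$, which forces $r\ge2$. By (10), the scores of $t$ and $t'$ then differ in round $r-1$. Their comparison is decided before round $r$ and cannot depend on her report, a contradiction. So she does not trade when she rejects $t$, and all rejecting reports give the same outcome. Thus (B) holds. *Q.E.D.*

By Yoon's theorem, the price tournament is therefore a generalized posted price mechanism. We turn to its efficiency.

A coarse round does harm only when the equilibrium is close to one of its rounding boundaries. Let
$$e_r=\sqrt{\ln n/N_r},\qquad \varepsilon_r=e_r+2\lambda\delta.$$
Call round $r$ *critical* if one of the two numbers $y^\pm=q^*\pm a\pi^*+\xi$ is within $\varepsilon_r$ of a multiple of $2^{-r}$. Let $\varepsilon^*$ be the largest $\varepsilon_r$ among the critical rounds, or zero if there is none. It depends on the environment only through $(\pi^*,q^*)$. Below, the constants in $O(\cdot)$ depend only on $\lambda$ unless stated otherwise.

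**Lemma 4.** *In every environment, the price tournament mechanism has loss*
$$\Lambda=O\Big(n\delta+n\varepsilon^*+\sum_{r=1}^m2^{m-r}N_r+\sqrt n\Big).$$

Proof: We first bound the price error. The mean of $N$ independent indicators deviates from its expectation by more than $e$ with probability at most $2\exp(-2Ne^2)$ (Hoeffding, 1963). There are at most $n$ panels, each with two sides. So, with probability at least $1-4/n$, we have $|\hat q_r(t)-Q(t)|\le e_r$ for all $t$ and $r$. Assume this event.

Let $t_0$ be a candidate within $\delta$ of $\pi^*$. By (1), for both signs, all rounds $r$ and all candidates $t$,
$$y_r^\pm(t_0)\ge y^\pm-\varepsilon_r,\qquad y_r^\pm(t)\le y^\pm+e_r-a|t-\pi^*|.$$
If $\sigma(\hat t)$ and $\sigma(t_0)$ agree in their first $2m$ entries, then (10) gives $|\hat t-\pi^*|\le3\lambda\delta$. Otherwise, consider the round $r$ and the sign of the first entry in which they differ. The winner's entry is the larger one, so some multiple $\gamma$ of $2^{-r}$ satisfies
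$$y^\pm-\varepsilon_r\le y_r^\pm(t_0)<\gamma\le y_r^\pm(\hat t)\le y^\pm+e_r-a|\hat t-\pi^*|.$$
Hence round $r$ is critical, and $|\hat t-\pi^*|\le2\varepsilon_r/a=4\lambda\varepsilon_r$. Altogether,
$$E|\hat t-\pi^*|\le3\lambda\delta+4\lambda\varepsilon^*+4/n. \tag{11}$$

Next, at most $8\lambda2^{m-r}+1$ panels of round $r$ are reserved. So the number $H$ of players in reserved panels is at most $18\lambda\sum_r2^{m-r}N_r$. The volume of the pool is at least $\min\{A_s(\hat t),A_b(\hat t)\}-H$.

Every trader accepts $\hat t$. By (2) with $t=\hat t$, the difference $\Gamma^*-\Gamma$ is at most the number of players who accept $\hat t$ and do not trade. Therefore
$$\Gamma^*-\Gamma\le|A_b(\hat t)-A_s(\hat t)|+2H\le2\lambda n|\hat t-\pi^*|+d+2H.$$
Taking expectations and using (11) proves the lemma. *Q.E.D.*

We choose the panel sizes so that all rounds ration about the same number of players:
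$$m=\Big\lfloor\log_2\frac{n^{1/3}}{\ln n}\Big\rfloor,\qquad N_r=2^r\big\lceil n^{1/3}\ln n\big\rceil. \tag{12}$$
For large $n$ we have $1\le m\le\ln n$. Also $2^m\sum_rN_r=O(n/\ln n)$, so there are enough players to fill the panels.

**Proposition 4.** *Let the parameters be as in (12), and let $\xi$ be uniform on $[0,1]$. Then the expected loss of the price tournament mechanism is $O(n^{2/3}\ln n)$, uniformly over environments.*

Proof: Under (12), both $n\delta$ and $\sum_r2^{m-r}N_r$ are $O(n^{2/3}\ln n)$, and
$$2^re_r^2\le n^{-1/3}\quad\text{for every } r. \tag{13}$$
Each of $y^+$ and $y^-$ is uniform modulo $2^{-r}$, so round $r$ is critical with probability at most $2^{r+2}\varepsilon_r$. Hence
$$\int_0^1\varepsilon^*\,d\xi\le\sum_{r=1}^m2^{r+2}\varepsilon_r^2\le\sum_{r=1}^m2^{r+3}\big(e_r^2+4\lambda^2\delta^2\big)\le8mn^{-1/3}+64\lambda^2\delta.$$
This is $O(n^{-1/3}\ln n)$, and Lemma 4 gives the claim. *Q.E.D.*

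A *public lottery* draws an admissible mechanism and announces it before the players report. Robustness and Assumptions 1–3 thus hold for every draw. Proposition 2 applies to each mechanism in a lottery, and hence to the lottery itself. Combining it with Propositions 3 and 4, we have:

**Theorem.** *Fix $\lambda>1$. Let $\Lambda_n^*$ be the infimum, over public lotteries of robust mechanisms satisfying Assumptions 1–3, of the supremum of the expected loss over environments with densities in $[1/\lambda,\lambda]$. There are constants $c_\lambda,C_\lambda>0$ such that, for all sufficiently large $n$,*
$$c_\lambda\,n^{2/3}\le\Lambda_n^*\le C_\lambda\,n^{2/3}\ln n.$$

The lottery only keeps the equilibrium from being placed on a rounding boundary. The following corollary shows what can be guaranteed without it.

**Corollary.** *Fix $\lambda>1$, and take $\xi=0$, so that the mechanism is deterministic.*

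*(i) With the parameters (12), the loss is $O(n^{2/3}(\ln n)^2)$ in every environment whose equilibrium $(\pi^*,q^*)$ lies outside a fixed Lebesgue null subset of the plane. The constant depends on $\lambda$ and $(\pi^*,q^*)$.*

*(ii) With $m=\lfloor\frac14\log_2(n/\ln n)\rfloor$ and $N_r=4^m\lceil\ln n\rceil$, the loss is $O(n^{3/4}(\ln n)^{1/4})$ uniformly over environments.*

Proof: (i) By the Borel–Cantelli lemma, for almost every real $y$ there is $\beta>0$ such that, for all $r\ge1$, the distance from $y$ to the multiples of $2^{-r}$ is at least $\beta2^{-r}/r^2$. The map $(\pi^*,q^*)\mapsto(y^+,y^-)$ is linear and invertible. So for almost every $(\pi^*,q^*)$, one $\beta>0$ works for both $y^+$ and $y^-$.

A critical round then satisfies $\varepsilon_r\ge\beta2^{-r}/m^2$. If $e_r\le2\lambda\delta$, then $\varepsilon_r\le4\lambda\delta$. Otherwise $\varepsilon_r\le2e_r$, and (13) gives
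$$\varepsilon_r\le m^22^r\varepsilon_r^2/\beta\le4m^2n^{-1/3}/\beta.$$
Lemma 4 now gives the claim.

(ii) The panels fit for large $n$. We have $e_r\le\delta$, so $\varepsilon^*\le3\lambda\delta$. Also $\sum_r2^{m-r}N_r\le8^m\lceil\ln n\rceil$. Both this quantity and $n\delta$ are $O(n^{3/4}(\ln n)^{1/4})$, and Lemma 4 applies. *Q.E.D.*

## 4 Conclusion

We have shown that generalized posted price mechanisms can discover prices. With independent valuations and densities between known positive bounds, the choice of traders carries enough information to make a non-bossy robust double auction asymptotically efficient. We have also shown that this information must be paid for by rationing. The best worst-case fraction of the gains from trade that is lost, over public lotteries of such mechanisms, is $n^{-1/3}$ up to a logarithmic factor. This compares with $O(n^{-1/2})$ for a designer who knows the equilibrium price and posts it, and with $O(n^{-1})$ for one who may use a bossy mechanism.

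Two gaps remain. We do not know whether the logarithm in the theorem can be removed. Nor have we determined the exponent of the loss for a deterministic mechanism that must perform well in every environment; our results place it between $2/3$ and $3/4$.
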